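# The Exact Price of Hybrid Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trigonometric random features estimate large values of the softmax kernel accurately, and positive random features estimate small values accurately. Hybrid random features (Choromanski et al., 2022) were introduced to get the best of both. We determine how far this is possible. For high-dimensional inputs of length $r$, every feature map of size $e^{O(r^2)}$ has, at some angle, a relative error at least $e^{(6-4\sqrt2-o(1))r^2}$ times that of the better of the two mechanisms. The map may be biased, asymmetric, complex-valued and arbitrarily coupled. An explicit unbiased hybrid attains this factor, lowering the exponent of the original constructions from $2$ to $6-4\sqrt2\approx0.343$. For unbiased estimators we also find the exact trade-off between accuracy on the largest kernel values and accuracy at every obtuse angle. The lower bounds rest on a reverse hypercontractive inequality for products of matrix-valued functions.

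## 1 Introduction & Related Work

Let $S(r)\subset\mathbb R^d$ be the sphere of radius $r$ centered at the origin. For $x,y\in S(r)$, let $t=x^\top y/r^2$ be the cosine of the angle between them. The *softmax kernel* is
$$\mathrm{SM}(x,y)=\exp(x^\top y)=e^{r^2t}.$$
Linear attention and sampled softmax replace it by a dot product of two $M$-dimensional random feature vectors. The kernel values are then normalized, so the relevant measure of quality is the relative error $\sqrt{\mathrm{MSE}}/\mathrm{SM}$. On $S(r)$ the Gaussian kernel is a constant multiple of $\mathrm{SM}$, so everything below applies to it too.

The two standard mechanisms are the trigonometric one (Rahimi & Recht, 2007) and the positive one (Choromanski et al., 2021). For $\omega\sim\mathcal N(0,I_d)$ they are
$$\widehat{\mathrm{SM}}^{\rm trig}=e^{r^2}\cos\big(\omega^\top(x-y)\big),\qquad \widehat{\mathrm{SM}}^{++}=e^{-r^2}\cosh\big(\omega^\top(x+y)\big).\tag{1}$$
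Each is unbiased and uses two features. Averages of $M/2$ independent copies have relative errors
$$\frac{2\sinh\big(r^2(1-t)\big)}{\sqrt M}\qquad\text{and}\qquad\frac{2\sinh\big(r^2(1+t)\big)}{\sqrt M},\tag{2}$$
respectively. The first wins at acute angles and the second at obtuse angles. One cannot simply choose between them, because the features of $x$ are computed without seeing $y$.

Choromanski et al. (2022) asked whether the two strengths can be combined. Their *hybrid random features* (HRFs) mix base estimators using coefficients that are themselves linearized. Their angular hybrid is exact at $t=\pm1$ and gains a factor of order $r$ in worst-case relative error. At any fixed intermediate angle, however, it inherits the exponent of the *worse* mechanism (Section 4). This leaves two questions.

*Can a single feature map be as accurate as the better mechanism at every angle? If not, how much accuracy on large kernel values must be given up for accuracy on small ones?*

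We answer both in the regime $d\gg r^2$, which contains the usual Transformer scaling $r^2\approx\sqrt d$.

1. **The benchmark is optimal.** At every angle, the better of the two mechanisms has the best error exponent that an unbiased estimator can have (Theorem 3.2(a)).
2. **It cannot be met at all angles at once.** Suppose an unbiased estimator loses a factor $e^{g(t)r^2}$ against it at cosine $t$. Then
$$\frac{g(1)}{1-s}+\frac{g(-s)}{2s}\ge1\qquad\text{for all }0<s<1.$$
A new one-parameter family of hybrids attains the resulting frontier, simultaneously for all $s$ (Theorems 3.1 and 3.2(b)).
3. **The least possible worst-case loss is $e^{(6-4\sqrt2+o(1))r^2}$,** even if bias is allowed (Theorem 3.4).

**Related Work:** The variance of softmax features has been reduced by tuning exponential features (Likhosherstov et al., 2022; 2023), coupling projections (Reid et al., 2023) and importance sampling (Sernau et al., 2024). Our lower bounds cover all of these methods.

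The closest lower bound is due to Otsuka et al. (2026). By comparing nuclear and Frobenius norms, they show that trigonometric features are minimax optimal, up to constants, for the *absolute* error of unbiased estimators. Theorem 3.2(a) is an angle-by-angle form of that comparison. Such a comparison does not show that accuracy at one angle obstructs accuracy at another, which is the subject of this paper.

For nonnegative scalar functions, obstructions of this kind follow from reverse hypercontractivity (Borell, 1982; Mossel et al., 2006). Aumüller et al. (2018) used it to limit distance-sensitive hashing. Their Gaussian filters, and the multi-resolution hashing of Charikar & Siminelakis (2019), are precursors of the windows in Section 2.2.

A general feature map can exploit cancellations between coordinates, so we need a matrix inequality. Ben-Aroya et al. (2008) proved forward hypercontractivity for matrix-valued functions. Our Lemma D.4 follows the semigroup method of Mossel et al. (2013) and Beigi et al. (2018), applied to weighted norms of the type studied by Beigi & King (2015).

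## 2 Threshold Hybrid Random Features

### 2.1 Preliminaries

Throughout, $r\ge1$, $\beta=r^2$ and $\kappa=6-4\sqrt2=(2-\sqrt2)^2$. The letter $C$ denotes absolute constants, and $\varphi_V$ is the density of $\mathcal N(0,V)$.

**Definition 2.1 (estimator).** An *$M$-feature estimator* is a function $\widehat{\mathrm{SM}}(x,y)=\phi_1(x)^\top\phi_2(y)$, where $\phi_1,\phi_2:S(r)\to\mathbb C^M$ are random maps with an arbitrary joint distribution. Its relative error is
$$\epsilon_{x,y}=\frac{\big(\mathbb E|\widehat{\mathrm{SM}}(x,y)-\mathrm{SM}(x,y)|^2\big)^{1/2}}{\mathrm{SM}(x,y)}.$$

Taking real parts gives a real estimator with $2M$ features and no larger error.

**Definition 2.2 (competitive ratio).** Let
$$\epsilon^\star_M(t)=\frac{2\sinh\big(\beta(1-|t|)\big)}{\sqrt M}$$
be the smaller of the two errors in (2). The *competitive ratio* $\mathrm{CR}$ of an $M$-feature estimator is the least $R$ such that $\epsilon_{x,y}\le R\,\epsilon_M^\star(t)$ for all $x,y\in S(r)$. It is $\infty$ if there is no such $R$.

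**Definition 2.3 (regret).** A sequence of triples $(r,d,M)$ is *admissible* if
$$r\to\infty,\qquad d/r^2\to\infty,\qquad \log M=o\big(r^2\log(d/r^2)\big).$$
Estimators along such a sequence *attain regret* $g$, for a continuous $g:[-1,1]\to\mathbb R$, if uniformly in $x,y\in S(r)$
$$\epsilon_{x,y}\le M^{-1/2}\exp\big(\beta(1-|t|+g(t)+o(1))\big).$$

The condition on $M$ allows every budget $e^{O(r^2)}$. Some such condition is needed, since in fixed dimension Taylor features eventually converge faster than $M^{-1/2}$.

### 2.2 The Algorithm

The variance of positive features comes from rare large values of $\omega^\top(x+y)$. We keep the positive feature while this quantity is below a threshold. Above the threshold we switch to a trigonometric feature of random bandwidth. In the original HRFs the coefficients are independent of the base estimators, whereas here the switch reads the same projection as the positive feature.

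Fix $c\in(0,1]$ and set $a=4\beta\sqrt c$. Define
$$w(\alpha)=\begin{cases}\exp\big(a\alpha+(1-\alpha^2)(2\beta+1)\big),&-1\le\alpha\le1,\\ \exp\big(a\alpha+1-\alpha^2\big),&\alpha<-1,\end{cases}\qquad J=\int_{-\infty}^1w(\alpha)\,d\alpha .$$
Draw the following independently:

- $\omega,\xi\sim\mathcal N(0,I_d)$;
- $\alpha$ from the density $w/J$ on $(-\infty,1]$;
- $\zeta_1,\zeta_2$ from the Laplace density $\nu(z)=e^{-|z|/\beta}/(2\beta)$.

Put $\zeta=\zeta_1+\zeta_2$ and
$$\chi(x,y)=\begin{cases}\exp\big(\mathbf i\sqrt{1-\alpha^2}\;\xi^\top(x-y)\big),&\alpha\ge-1,\\ \exp\big(\mathbf i\sqrt{\alpha^2-1}\;\xi^\top(x+y)\big),&\alpha<-1.\end{cases}$$
The *threshold hybrid* is
$$\widehat{\mathrm{SM}}^{\rm thr}_c=e^{-\beta-1}\,\frac{\varphi_1(\zeta_1-\omega^\top x)}{\nu(\zeta_1)}\,\frac{\varphi_1(\zeta_2-\omega^\top y)}{\nu(\zeta_2)}\,\Big(e^{\zeta}\mathbf 1_{\zeta\le a}+J\zeta\,\chi(x,y)\mathbf 1_{\zeta>a}\Big).\tag{3}$$
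The two Gaussian windows force $\zeta$ to be a noisy reading of $\omega^\top(x+y)$. For each draw, (3) is a function of $x$ times a function of $y$. It is therefore a single feature, computable in time $O(d)$.

**Lemma 2.4.** *The estimator (3) is unbiased on $S(r)$.*

### 2.3 Gating: how to become exact at both poles

The benchmark $\epsilon_M^\star$ vanishes linearly in $1-|t|$ at the poles $t=\pm1$. To obtain a finite competitive ratio, we combine (1) and (3) using smooth coefficients.

Let $n$ be the least power of two with $n\ge4\beta/\Pr[\mathcal N(0,1)\ge2\sqrt{\kappa\beta}]$. The Gaussian tail bound gives
$$n\le C\beta^{3/2}e^{2\kappa\beta}.\tag{4}$$
Draw independent $\tau_1,\dots,\tau_n\sim\mathcal N(0,I_d)$ and a standard Gaussian matrix $\Omega\in\mathbb R^{7\times d}$. Define the unit vectors
$$\mathbf p(x)=\frac{(e^{2\tau_j^\top x})_{j\le n}}{\|(e^{2\tau_j^\top x})_{j\le n}\|},\qquad \mathbf u(x)=\frac{\Omega x}{\|\Omega x\|},\qquad \psi(x)=\mathbf p(x)\otimes\frac{(1,\mathbf u(x))}{\sqrt2}\in\mathbb R^{8n}.$$
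Since $\psi(x)\perp\psi(-x)$, the even function $\eta(x)=(\psi(x)+\psi(-x))/\sqrt2$ also has unit length.

Let $U$ be the orthogonal Hadamard matrix of order $8n$ with independent random column signs (Ailon & Chazelle, 2009). Set
$$\lambda(x,y)=\tfrac12\big(\psi(x)^\top\psi(y)+\psi(-x)^\top\psi(-y)\big),\qquad \lambda_j(x,y)=\tfrac12\big(U\eta(x)-U\eta(y)\big)_j^2 .$$
These coefficients are nonnegative. They satisfy
$$\lambda(x,y)+\lambda(x,-y)=\eta(x)^\top\eta(y)=1-\sum_{j=1}^{8n}\lambda_j(x,y).\tag{5}$$
One block of the *gated hybrid* is
$$\widehat{\mathrm{SM}}^{\rm gate}=\lambda(x,y)\,\widehat{\mathrm{SM}}^{\rm trig}+\lambda(x,-y)\,\widehat{\mathrm{SM}}^{++}+\sum_{j=1}^{8n}\lambda_j(x,y)\,\widehat{\mathrm{SM}}^{\rm thr}_{\kappa,j}.\tag{6}$$
Here the $\widehat{\mathrm{SM}}^{\rm thr}_{\kappa,j}$ are copies of (3) with $c=\kappa$. All base estimators are independent of each other and of the coefficients, so (6) is an HRF in the sense of Choromanski et al. (2022).

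The kernel $\lambda$ uses $16n$ features and each $\lambda_j$ uses three. A block therefore uses $32n+32n+24n=88n$ features, at a cost of $O(d+r^2)$ each. Given a budget $M\ge88n$, we average $\lfloor M/88n\rfloor$ independent blocks.

## 3 Theoretical guarantees

For $c\in(0,1]$ define $g_c(-1)=0$ and
$$g_c(t)=\frac{2ct}{1+t}\quad(0\le t\le1),\qquad g_c(-s)=2s\max\Big\{0,\,1-\frac c{1-s}\Big\}\quad(0\le s<1).$$

**Theorem 3.1 (error of the threshold hybrid).** *In every dimension, the average of $M$ independent copies of (3) satisfies*
$$\epsilon_{x,y}\le \frac{Ce^{2/c}\,r^4}{\sqrt M}\exp\big(\beta(1-|t|+g_c(t))\big).$$
*In particular, it attains regret $g_c$.*

This family is optimal.

**Theorem 3.2 (uncertainty principle).** *Suppose that unbiased estimators attain regret $g$ along an admissible sequence. Then:*

*(a) $g(t)\ge0$ for all $t\in[-1,1]$.*

*(b) For all $s\in(0,1)$,*
$$\frac{g(1)}{1-s}+\frac{g(-s)}{2s}\ge1 .$$

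Thus $g(1)\le c$ forces $g\ge g_c$ on all of $[-1,0]$. The threshold hybrid meets this bound at every obtuse angle, and its regret is at most $c$ at every acute angle.

This also settles the case where the region of interest consists only of very large and very small kernel values.

**Corollary 3.3.** *Let $0\le t_0<1$. Among regrets attained by unbiased estimators, the least value of $\max_{|t|\ge t_0}g(t)$ is*
$$\kappa\quad\text{if }t_0\le\sqrt2-1,\qquad\qquad \frac{2t_0(1-t_0)}{1+t_0}\quad\text{if }t_0\ge\sqrt2-1 .$$

*Proof.* For $c>0$, the inequality $g_c(-s)\le c$ is equivalent to $c\ge2s(1-s)/(1+s)$. By Theorem 3.2(b), this condition is also necessary for $\max\{g(1),g(-s)\}\le c$. The function $2s(1-s)/(1+s)$ increases up to $s=\sqrt2-1$, where it equals $\kappa$, and then decreases. ∎

Our main result is non-asymptotic, and its lower bound does not assume unbiasedness.

**Theorem 3.4 (the price of the best of both).**

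*(a) For every $d$ and every $M\ge Cr^3e^{2\kappa r^2}$, the gated hybrid is unbiased and*
$$\mathrm{CR}\le Cr^8\,e^{\kappa r^2}.$$

*(b) Let $d\ge2r^2$ and $k=4+\lceil\log M/\log(d/r^2)\rceil$. Every $M$-feature estimator satisfies*
$$\max\{\mathrm{CR},1\}\ge\frac1{27}\exp\Big(\kappa r^2-7k-\frac{2r^4}d\Big).$$

Along any admissible sequence with $M$ as in (a), the optimal competitive ratio is therefore $e^{(\kappa+o(1))r^2}$. If $d\ge\max\{r^4,Mr^2\}$, the two bounds differ by a factor $O(r^8)$.

Both lower bounds come from the next inequality. Write $\|\cdot\|_q$ for the Schatten (quasi-)norm. A pair $W,W'\in\{\pm1\}^N$ is *$\rho$-correlated* if the pairs $(W_i,W_i')$ are independent, have uniform marginals and satisfy $\mathbb EW_iW_i'=\rho$.

**Theorem 3.5.** *Let $A,B:\{\pm1\}^N\to\mathbb C^{M\times L}$, $0<s<1$ and $p=1-s$. If $W,W'$ are $(-s)$-correlated, then*
$$\Big(\frac1M\mathbb E\|A(W)^*B(W')\|_2^2\Big)^{1/2}\ge\Big(\frac1M\mathbb E\|A(W)^*B(W)\|_p^p\Big)^{1/p}.$$

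For example, a matrix indexed by the cube, with rank $M$ and unit diagonal, has mean square at least $M^{-(1+s)/(1-s)}$ on $(-s)$-correlated pairs. For the matrix of a partition into $M$ cells, this is the classical consequence of reverse hypercontractivity. Cancellations cannot beat that bound.

## 4 Comparison with earlier estimators

Consider inputs of equal length at angle $\theta$. By Theorem 3.1 and Lemma 3.2 of Choromanski et al. (2022), the MSE of the angular hybrid is at least
$$(\theta/\pi)^2\,\mathrm{MSE}^{++}+(1-\theta/\pi)^2\,\mathrm{MSE}^{\rm trig},$$
where the two MSEs are those of its base estimators. Together with (2), this gives the following regrets.

| Estimator | Regret at $t\ge0$ | Regret at $t=-s$ | Maximum |
|---|---|---|---|
| Trigonometric | $0$ | $2s$ | $2$ |
| Positive | $2t$ | $0$ | $2$ |
| Angular hybrid | $\ge2t$ | $\ge2s$ | $\ge2$ |
| Threshold, $c=1$ | $2t/(1+t)$ | $0$ | $1$ |
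| Threshold, $c=\kappa$ | $2\kappa t/(1+t)$ | $g_\kappa(-s)$ | $\kappa\approx0.343$ (optimal) |

In terms of feature counts, matching the better mechanism at every angle costs a factor $e^{(0.686\ldots+o(1))r^2}$, compared with at least $e^{(4-o(1))r^2}$ for the first three rows. The binding constraints are at angle $0$ and at angle $\arccos(1-\sqrt2)\approx114.5^\circ$.

## 5 Conclusion

In high dimension, no feature map of admissible size has the best of trigonometric and positive features at every angle. The unavoidable loss has exponent $6-4\sqrt2$, and a hybrid construction attains it. These results concern kernel estimation for inputs of equal length. The new features are not positive, and we have neither optimized the polynomial factors nor tested the estimators empirically.

# APPENDIX: The Exact Price of Hybrid Random Features

## A Proof of Lemma 2.4

Let $Z_1=\omega^\top x+N_1$ and $Z_2=\omega^\top y+N_2$, where $N_1,N_2$ are independent standard normals. Given $\omega$, the product of the two windows in (3) is the density of $(Z_1,Z_2)$. Moreover,
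$$Z=Z_1+Z_2\sim\mathcal N(0,V),\qquad V=2\beta(1+t)+2 .$$
Integrating out $\zeta_1,\zeta_2$ therefore gives
$$\mathbb E\,\widehat{\mathrm{SM}}^{\rm thr}_c=e^{-\beta-1}\Big(\mathbb E[e^Z\mathbf 1_{Z\le a}]+\mathbb E[Z\mathbf 1_{Z>a}]\cdot J\,\mathbb E\chi\Big).$$

Since $\|x\mp y\|^2=2\beta(1\mp t)$, both cases in the definition of $\chi$ give
$$w(\alpha)\,\mathbb E[\chi\mid\alpha]=e^{a\alpha+(1-\alpha^2)V/2}.$$
Also $\mathbb E[Z\mathbf 1_{Z>a}]=V\varphi_V(a)$. Hence
$$\mathbb E[Z\mathbf 1_{Z>a}]\cdot J\,\mathbb E\chi=e^{V/2}\int_{-\infty}^1\varphi_V(a-\alpha V)\,V\,d\alpha=e^{V/2}\int_{a-V}^\infty\varphi_V(z)\,dz=\mathbb E[e^Z\mathbf 1_{Z>a}].$$
The mean of (3) is thus $e^{-\beta-1}\mathbb Ee^Z=e^{-\beta-1+V/2}=e^{\beta t}$. ∎

## B Proof of Theorem 3.1

Keep the notation of Appendix A, and let $Z'=Z_1-Z_2$. Because $\|x\|=\|y\|$, the Gaussian variables $Z$ and $Z'$ are independent. Both have variance at most $6\beta$, so $\mathbb Ee^{|Z'|/\beta}\le C$.

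We have $\varphi_1^2\le\varphi_1$ and $1/(\nu(Z_1)\nu(Z_2))\le4\beta^2e^{(|Z|+|Z'|)/\beta}$. It follows that
$$\mathbb E|\widehat{\mathrm{SM}}^{\rm thr}_c|^2\le C\beta^2(I_-+I_+),$$
where
$$I_-=e^{-2\beta}\,\mathbb E\big[e^{2Z+|Z|/\beta}\mathbf 1_{Z\le a}\big],\qquad I_+=e^{-2\beta}J^2\,\mathbb E\big[Z^2e^{Z/\beta}\mathbf 1_{Z>a}\big].$$

Define $\Phi(v)=4v-2$ for $0\le v\le c$ and $\Phi(v)=2+4c-4c/v$ for $v\ge c$. This function is increasing and $(4/c)$-Lipschitz, and
$$\Phi(1+t)=2t+2\big(1-|t|+g_c(t)\big).$$
The difference between its two formulas is $4(1-v)(c-v)/v$. Therefore
$$\Phi(v)\ge4v-2\quad(0\le v\le1),\qquad \Phi(v)\ge2+4c-4c/v\quad(v>0).\tag{7}$$
From now on let $v=V/(2\beta)=1+t+1/\beta$, so that $a^2/(2V)=4\beta c/v$.

**Below the threshold.** Since $a\le4\beta$,
$$I_-\le e^{-2\beta}+e^4\,e^{-2\beta}\,\mathbb E[e^{2Z}\mathbf 1_{Z\le a}].$$
The first term equals $e^{\beta\Phi(0)}$, which is at most $e^{\beta\Phi(v)}$. For the second, every $\mu\le2$ gives $\mathbb E[e^{2Z}\mathbf 1_{Z\le a}]\le e^{(2-\mu)a+\mu^2V/2}$.

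- If $v\le\sqrt c$, take $\mu=2$. Then $e^{-2\beta}\mathbb E[e^{2Z}\mathbf 1_{Z\le a}]\le e^{\beta(4v-2)}$.
- If $v>\sqrt c$, take $\mu=a/V$. The bound becomes $e^{\beta(8\sqrt c-2-4c/v)}\le e^{\beta(2+4c-4c/v)}$.

In both cases (7) gives $I_-\le Ce^{\beta\Phi(v)}$.

**Above the threshold.** Completing the square in $w$ gives $J\le Ce^{2\beta+a^2/(8\beta)}=Ce^{2\beta(1+c)}$. For $z\ge0$ we have $\varphi_V(a+z)\le e^{-a^2/(2V)}\varphi_V(z)$. Hence
$$\mathbb E\big[Z^2e^{Z/\beta}\mathbf 1_{Z>a}\big]\le e^{-4\beta c/v}\int_0^\infty(a+z)^2e^{(a+z)/\beta}\varphi_V(z)\,dz\le C\beta^2e^{-4\beta c/v}.$$
By (7), $I_+\le C\beta^2e^{\beta\Phi(v)}$.

Finally, $\beta\Phi(v)\le\beta\Phi(1+t)+4/c$. Dividing by $\mathrm{SM}^2=e^{2\beta t}$, we obtain
$$\frac{\mathbb E|\widehat{\mathrm{SM}}^{\rm thr}_c|^2}{\mathrm{SM}^2}\le Ce^{4/c}\beta^4\exp\big(2\beta(1-|t|+g_c(t))\big).\tag{8}$$
Averaging $M$ independent unbiased copies proves the theorem. ∎

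## C Proof of Theorem 3.4(a)

**Lemma C.1.** *For $x,y\in S(r)$:*

1. $\mathbb E\big(\mathbf p(x)^\top\mathbf p(y)\big)^2\le C\beta^{3/2}e^{4\beta t}$;
2. $\mathbb E\|\mathbf p(x)-\mathbf p(y)\|^4\le C\beta^4(1-t)^2$;
3. $\mathbb E\|\mathbf u(x)-\mathbf u(y)\|^4\le C(1-t)^2$.

*Proof.* (1) By the choice of $n$, the event $\max_j\tau_j^\top x\ge2\beta\sqrt\kappa$ fails with probability at most $e^{-4\beta}$, and likewise for $y$. When both events hold, both normalizing factors are at least $e^{4\beta\sqrt\kappa}$. Since $0\le\mathbf p(x)^\top\mathbf p(y)\le1$,
$$\mathbb E\big(\mathbf p(x)^\top\mathbf p(y)\big)^2\le\mathbb E\,\mathbf p(x)^\top\mathbf p(y)\le2e^{-4\beta}+n\,e^{-8\beta\sqrt\kappa}\,e^{4\beta(1+t)} .$$
Now use (4) and the identity $2\kappa-8\sqrt\kappa+4=0$.

(2) Along the segment from $x$ to $y$, the derivative of $\mathbf p$ is the projection of $\big(2\tau_j^\top(y-x)\,\mathbf p_j\big)_j$ onto $\mathbf p^\perp$. Thus
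$$\|\mathbf p(x)-\mathbf p(y)\|\le2\max_j|\tau_j^\top(x-y)|.$$
The fourth moment of the right side is at most $C\log^2(2n)\|x-y\|^4\le C\beta^4(1-t)^2$.

(3) The claim is trivial for $t<0$. For $t\ge0$,
$$\|\mathbf u(x)-\mathbf u(y)\|\le\frac{2\|\Omega(x-y)\|}{\max\{\|\Omega x\|,\|\Omega y\|\}}\le\frac{4\|\Omega(x-y)\|}{\|\Omega(x+y)\|}.$$
In the last fraction, numerator and denominator are independent because $x-y\perp x+y$. A standard Gaussian vector $z\in\mathbb R^7$ has $\mathbb E\|z\|^{-4}<\infty$. So the fourth moment is at most $C(1-t)^2/(1+t)^2\le C(1-t)^2$. ∎

*Proof of Theorem 3.4(a).* By (5), the block (6) is unbiased conditionally on its coefficients. Its relative variance is therefore at most $T_1+T_2+T_3$, where
$$T_1=2\sinh^2\!\big(\beta(1-t)\big)\,\mathbb E\lambda(x,y)^2,\qquad T_2=2\sinh^2\!\big(\beta(1+t)\big)\,\mathbb E\lambda(x,-y)^2,$$
$$T_3=\frac{\mathbb E|\widehat{\mathrm{SM}}^{\rm thr}_\kappa|^2}{\mathrm{SM}^2}\sum_j\mathbb E\lambda_j^2 .$$
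Put $\sigma_\star=\sinh(\beta(1-|t|))$. Since $\beta\ge1$,
$$(1-|t|)\,e^{\beta(1-|t|)}\le3\sigma_\star.\tag{9}$$

If $t\ge0$, then $T_1\le2\sigma_\star^2$. Suppose $t<0$. We have
$$\psi(x)^\top\psi(y)=\tfrac14\,\mathbf p(x)^\top\mathbf p(y)\,\|\mathbf u(x)-\mathbf u(-y)\|^2 .$$
The maps $\mathbf p$ and $\mathbf u$ are independent, so Lemma C.1 gives $\mathbb E\lambda(x,y)^2\le C\beta^{3/2}e^{4\beta t}(1+t)^2$. By (9),
$$T_1\le C\beta^{3/2}(1+t)^2e^{2\beta(1+t)}\le C\beta^{3/2}\sigma_\star^2 .$$
Replacing $y$ by $-y$ gives the same bound for $T_2$.

For $T_3$, the fourth-moment bound for Rademacher sums gives
$$\sum_j\mathbb E\lambda_j^2\le\frac Cn\,\mathbb E\|\eta(x)-\eta(y)\|^4 .$$
By Lemma C.1(2,3) and the triangle inequality, the last expectation is at most $C\beta^4(1-t)^2$. Because $\eta$ is even, it is also at most $C\beta^4(1+t)^2$. The proof of Corollary 3.3 shows that $g_\kappa\le\kappa$. So (8) and (9) give
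$$T_3\le Cn^{-1}\beta^8e^{2\kappa\beta}\sigma_\star^2 .$$

By (4), $n(T_1+T_2+T_3)\le C\beta^8e^{2\kappa\beta}\sigma_\star^2$. For $M\ge88n$ we average at least $M/(176n)$ blocks. Hence $\epsilon_{x,y}\le C\beta^4e^{\kappa\beta}\epsilon_M^\star(t)$. ∎

## D Proof of Theorem 3.5

### D.1 Notation and standard facts

For positive semidefinite $M\times M$ matrices $F,G$, put $Q_q(F,G)=\|F^{1/2}G^{1/2}\|_q^q$. The polar decomposition gives $Q_q(AA^*,BB^*)=\|A^*B\|_q^q$. In particular, $Q_q$ is invariant under every *change of basis*
$$(F,G)\mapsto\big((X^*)^{-1}FX^{-1},\;XGX^*\big),\qquad X\text{ invertible}.$$
We use four standard facts.

- **Hölder's inequality** (see Bhatia, 1997): $Q_q(F,G)\le(\operatorname{tr}F^q\operatorname{tr}G^q)^{1/2}$ for $q>0$.
- **Araki–Lieb–Thirring** (Araki, 1990): $Q_{2q}(F,G)\ge\operatorname{tr}F^qG^q$ for $0<q\le1$.
- **Alberti's formula** (1983): $Q_1(F,G)=\inf_{Y\succ0}\frac12(\operatorname{tr}FY+\operatorname{tr}GY^{-1})$.
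- **Joint convexity** of $D(F\|G)=\operatorname{tr}F(\log F-\log G)$ (Lindblad, 1974).

Set $F(w)=A(w)A(w)^*$ and $G(w)=B(w)B(w)^*$. For a $\rho$-correlated pair $W,W'$ define
$$\mathcal N_q(\rho)=\Big(\frac1M\,\mathbb E\,Q_q\big(F(W),G(W')\big)\Big)^{1/q}.$$
We must prove $\mathcal N_2(-s)\ge\mathcal N_p(1)$. We prove it for all positive definite functions $F,G$, which suffices by continuity.

### D.2 Halving the exponent

**Lemma D.1.** *For $0<q\le1$ and $\rho\in[-1,1]$, we have $\mathcal N_{2q}(\rho)\ge\mathcal N_q(\rho+1-|\rho|)$.*

*Proof.* First let $\rho=0$. We normalize $G$ in the manner of Forster (2002) and Lim & Pálfia (2012).

On the set $\{|\det X|=1\}$, the function $\mathbb E\operatorname{tr}(XGX^*)^q$ is coercive, so it has a minimizer $X$. Replace $X$ by $e^{zH}X$, with $H$ Hermitian and traceless, and differentiate at $z=0$. This gives $\operatorname{tr}\big(H\,\mathbb E(XGX^*)^q\big)=0$, so $\mathbb E(XGX^*)^q$ is a multiple of the identity. After a change of basis we may therefore assume $\mathbb EG^q=I$.

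For independent $W,W'$, Araki–Lieb–Thirring gives
$$\mathbb E\,Q_{2q}\big(F(W),G(W')\big)\ge\mathbb E\operatorname{tr}F^q.$$
Hölder and Cauchy–Schwarz give
$$\big(\mathbb E\,Q_q(F(W),G(W))\big)^2\le M\,\mathbb E\operatorname{tr}F^q.$$
Together these prove the case $\rho=0$.

For general $\rho$, freeze each coordinate independently with probability $|\rho|$, setting $W_i'=\operatorname{sgn}(\rho)W_i$ there. On the other coordinates $W$ and $W'$ are independent. Condition on the frozen set and its values, apply the case $\rho=0$, and use Jensen's inequality. Making the free coordinates equal raises the correlation to $\rho+1-|\rho|$. ∎

### D.3 Weighted norms

For $0<p<1$ and a finitely valued, positive definite random matrix $F$, define
$$[F]_p=\max_{\sigma\succeq0,\ \operatorname{tr}\sigma=1}\big(\mathbb E\operatorname{tr}(\sigma^\gamma F\sigma^\gamma)^p\big)^{1/p},\qquad\gamma=\frac{1-p}{2p}.$$
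Taking $\sigma=I/M$ shows that
$$\frac{[F]_p}M\ge\Big(\frac1M\,\mathbb E\operatorname{tr}F^p\Big)^{1/p}.\tag{10}$$
For $Y\succ0$, write $F_Y=Y^{1/2}FY^{1/2}$ and $G_Y=Y^{-1/2}GY^{-1/2}$.

**Lemma D.2.** *If $F$ and $G$ are independent, then*
$$\mathbb E\,Q_1(F,G)\ge\inf_{Y\succ0}\big([F_Y]_{1/2}\,[G_Y]_{1/2}\big)^{1/2}.$$

*Proof.* The argument combines the choice of optimal unitaries from Uhlmann (1976) with a minimax step.

Let $\mathcal P$ be the closure of the set of matrices $aa^*$, where $a=\mathbb E[F^{1/2}U]$ and $U$ is a function of $F$ whose values are contractions with $M$ rows and any fixed number of columns. This set is compact. It is also convex: the concatenation $[\sqrt\mu\,U_1,\sqrt{1-\mu}\,U_2]$ is a contraction, and it yields $\mu a_1a_1^*+(1-\mu)a_2a_2^*$. Define $\mathcal P'$ from $G$ in the same way.

For $a=\mathbb E[F^{1/2}U]$ and $b=\mathbb E[G^{1/2}U']$, independence gives
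$$Q_1(aa^*,bb^*)=\|a^*b\|_1\le\mathbb E\|U^*F^{1/2}G^{1/2}U'\|_1\le\mathbb E\,Q_1(F,G).$$
The function $\operatorname{tr}PY+\operatorname{tr}P'Y^{-1}$ is continuous, linear on the compact convex set $\mathcal P\times\mathcal P'$, and convex in $Y$. Alberti's formula and the minimax theorem of Sion (1958) therefore give
$$\mathbb E\,Q_1(F,G)\ge\inf_{Y\succ0}\frac12\Big(\max_{P\in\mathcal P}\operatorname{tr}PY+\max_{P'\in\mathcal P'}\operatorname{tr}P'Y^{-1}\Big).$$

Fix $Y$ and $\sigma$. Choose a unitary $U=U(F)$ with $\operatorname{tr}(\sigma^{1/2}Y^{1/2}F^{1/2}U)=\|\sigma^{1/2}Y^{1/2}F^{1/2}\|_1$. For the corresponding $a$, Cauchy–Schwarz gives
$$\mathbb E\operatorname{tr}(\sigma^{1/2}F_Y\sigma^{1/2})^{1/2}=\operatorname{tr}(\sigma^{1/2}Y^{1/2}a)\le(\operatorname{tr}aa^*Y)^{1/2}.$$
Hence $\max_{\mathcal P}\operatorname{tr}PY\ge[F_Y]_{1/2}$. Likewise $\max_{\mathcal P'}\operatorname{tr}P'Y^{-1}\ge[G_Y]_{1/2}$. The AM–GM inequality finishes the proof. ∎

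### D.4 The effect of noise on the weighted norms

Let $\mathbb E_i$ average over coordinate $i$, and put $D_i=\mathrm{Id}-\mathbb E_i$. Define
$$\mathcal E(X,Y)=\sum_i\mathbb E\operatorname{tr}(D_iX\,D_iY),\qquad \operatorname{Ent}(Y)=\mathbb E\,D(Y\|\mathbb EY).$$
The noise operator is $T_\rho F(w)=\mathbb E[F(W')\mid W=w]$ for a $\rho$-correlated pair. It satisfies $T_{e^{-u}}=\exp(-u\sum_iD_i)$.

**Lemma D.3.** *Every positive definite function $Y$ on the cube satisfies $\operatorname{Ent}(Y)\le\frac12\mathcal E(Y,\log Y)$.*

*Proof.* Let $Y_i=\mathbb E_1\cdots\mathbb E_iY$. Telescoping and joint convexity give the subadditivity property of Chen & Tropp (2014):
$$\operatorname{Ent}(Y)=\sum_i\mathbb E\,D(Y_{i-1}\|\mathbb E_iY_{i-1})\le\sum_i\mathbb E\,D(Y\|\mathbb E_iY).$$
So it suffices to treat one coordinate, on which $Y$ takes the values $S\pm H$.

Let $h(u)=\operatorname{tr}(S+uH)\log(S+uH)$ and $f(u)=h''(u)+h''(-u)$. Then
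$$\operatorname{Ent}(Y)=\frac12\int_0^1(1-u)f(u)\,du,\qquad \mathcal E(Y,\log Y)=\frac12\int_0^1f(u)\,du .$$
With $R=(S+uH+zI)^{-1}$, we have $h''(u)=\int_0^\infty\operatorname{tr}(RH)^2\,dz$. The second derivative of the integrand in $u$ is $6\operatorname{tr}(R^{1/2}HR^{1/2})^4\ge0$. Thus $h''$ is convex, and $f$ is nondecreasing on $[0,1]$. It follows that $\int_0^1(1-u)f\le\frac12\int_0^1f$. ∎

**Lemma D.4.** *If $0<q\le p_0<1$ and $\rho=\sqrt{(1-p_0)/(1-q)}$, then $[T_\rho F]_q\ge[F]_{p_0}$.*

*Proof.* For $0\le u\le\log(1/\rho)$, set $p=p(u)=1-(1-p_0)e^{2u}$ and $\gamma=(1-p)/(2p)$. Define
$$X=\sigma^\gamma(T_{e^{-u}}F)\sigma^\gamma,\qquad Z=\mathbb E\operatorname{tr}X^p,\qquad \Lambda(u,\sigma)=\frac1p\log Z .$$
The function $u\mapsto\max_\sigma\Lambda(u,\sigma)$ is continuous. It suffices to show that $\partial_u\Lambda\ge0$ at every maximizing $\sigma$. The lower right Dini derivative of the maximum is then nonnegative, so the maximum is nondecreasing.

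Fix $u$ and a maximizer $\sigma$. Restrict all matrices to the range of $\sigma$, where $X$ is positive definite.

*First-order condition.* By polar decomposition and homogeneity, $a=\sigma^\gamma$ maximizes
$$\frac{\mathbb E\operatorname{tr}\big(a(T_{e^{-u}}F)a^*\big)^p}{\big(\operatorname{tr}(aa^*)^{1/(2\gamma)}\big)^{2\gamma p}}$$
among invertible $a$. Substitute $a=e^{zH}\sigma^\gamma$ with $H$ Hermitian, and differentiate the logarithm at $z=0$. This gives $2p\operatorname{tr}(H\,\mathbb EX^p)/Z=2p\operatorname{tr}(H\sigma)$. Therefore
$$\mathbb EX^p=Z\sigma.\tag{11}$$

*The derivative.* Since $d\gamma/dp=-1/(2p^2)$, the derivative of $\Lambda$ in $p$, with $\sigma$ and $T_{e^{-u}}F$ held fixed, is
$$\frac1{p^2Z}\Big(\mathbb E\operatorname{tr}X^p\log X^p-\operatorname{tr}\big(\mathbb EX^p\,\log(Z\sigma)\big)\Big).$$
By (11), this equals $\operatorname{Ent}(X^p)/(p^2Z)$. Adding the contribution of the noise operator and using $p'=-2(1-p)$, we get
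$$Z\,\partial_u\Lambda=-\mathcal E(X^{p-1},X)-\frac{2(1-p)}{p^2}\operatorname{Ent}(X^p).$$
Lemma D.3 now yields
$$Z\,\partial_u\Lambda\ge-\mathcal E(X^{p-1},X)-\frac{1-p}p\,\mathcal E(X^p,\log X).\tag{12}$$

*Reduction to scalars.* Let Hermitian matrices $X_+$ and $X_-$ have eigenpairs $(a_i,e_i)$ and $(b_j,e_j')$. For any functions $f_1,f_2$,
$$\operatorname{tr}\big(f_1(X_+)-f_1(X_-)\big)\big(f_2(X_+)-f_2(X_-)\big)=\sum_{i,j}|\langle e_i,e_j'\rangle|^2\big(f_1(a_i)-f_1(b_j)\big)\big(f_2(a_i)-f_2(b_j)\big).$$
So the right side of (12) is nonnegative provided that, for all $a,b>0$,
$$(b^{p-1}-a^{p-1})(a-b)\ge\frac{1-p}p\,(a^p-b^p)\log\frac ab .$$
By homogeneity and symmetry, take $a=e^z$ and $b=e^{-z}$ with $z\ge0$. The inequality becomes
$$\sinh\big((1-p)z\big)\,\sinh z\ge(1-p)z\cdot\frac{\sinh(pz)}p,$$
which holds factor by factor. ∎

### D.5 Completing the proof

**The case $s\le1/2$.** Put $\tilde F=T_{\sqrt{2s}}F$ and $\tilde G=T_{\sqrt{2s}}G$. Let $\tilde{\mathcal N}_q$ be the corresponding quantities. Since $Q_2(F,G)=\operatorname{tr}FG$ is bilinear, $\mathcal N_2(-s)=\tilde{\mathcal N}_2(-1/2)$. Lemmas D.1 and D.2 give
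$$\mathcal N_2(-s)\ge\tilde{\mathcal N}_1(0)\ge\frac1M\inf_Y\big([\tilde F_Y]_{1/2}[\tilde G_Y]_{1/2}\big)^{1/2}.$$

Noise commutes with changes of basis, and $(1-p)/(1-\frac12)=2s$. So Lemma D.4 gives $[\tilde F_Y]_{1/2}\ge[F_Y]_p$ and $[\tilde G_Y]_{1/2}\ge[G_Y]_p$. By (10), Hölder and Cauchy–Schwarz, for every $Y$,
$$\frac1M\big([F_Y]_p[G_Y]_p\big)^{1/2}\ge\Big(\frac{\mathbb E\operatorname{tr}F_Y^p}M\cdot\frac{\mathbb E\operatorname{tr}G_Y^p}M\Big)^{1/(2p)}\ge\mathcal N_p(1).$$

**The case $s>1/2$.** Choose $j\ge1$ with $p_1=2^jp\in[\frac12,1)$. Generate the pair by freezing each coordinate with probability $1-2^{-j}$, with $W_i'=-W_i$ there, and using correlation $-(1-p_1)$ on the other coordinates. The overall correlation is $-1+2^{-j}p_1=-s$.

Condition on the frozen coordinates, apply the first case and use Jensen's inequality. This gives $\mathcal N_2(-s)\ge\mathcal N_{p_1}(-1+2^{1-j})$. For $\rho\le0$, each application of Lemma D.1 halves the exponent and doubles $1+\rho$. After $j$ applications we reach $\mathcal N_p(1)$. ∎

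## E Proofs of Theorems 3.2 and 3.4(b)

### E.1 From estimators to matrix-valued functions

Let $b=\beta/d\le1/2$, and let $k$ be as in Theorem 3.4(b). Put $d_2=\lceil4k/b\rceil$ and $d_1=d-d_2$. Then
$$bd_2\le4k+\tfrac12\le\tfrac{33}8k.\tag{13}$$
Assume for now that $d_1\ge1$.

Consider the points $x_{w,u}=\sqrt b\,(w,u)\in S(r)$, for $w\in\{\pm1\}^{d_1}$ and $u\in\{\pm1\}^{d_2}$. With $L=2^{d_2}$, each pair $w,w'$ defines an $L\times L$ block
$$\frac1L\big[\widehat{\mathrm{SM}}(x_{w,u},x_{w',u'})\big]_{u,u'}=e^{\beta\bar t}\,\Gamma+\Delta_{w,w'},$$
where
$$\bar t=\frac{w^\top w'+d_2}d,\qquad \Gamma=\frac1L\big[e^{b(u^\top u'-d_2)}\big]_{u,u'}.$$
The first summand is the true kernel and $\Delta_{w,w'}$ is the error. So $\mathbb E\|\Delta_{w,w'}\|_2^2$ is the average MSE over the block. All cosines in the block lie in $[\bar t-2d_2/d,\ \bar t\,]$.

The matrix $\Gamma$ is a tensor power of a $2\times2$ matrix and has trace one. Its eigenvalues are $\delta^j(1-\delta)^{d_2-j}$, with multiplicity $\binom{d_2}j$, where $\delta=(1-e^{-2b})/2\in[b/2,b]$.

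Since $\delta d_2\ge2k\ge8$, Chebyshev's inequality for the binomial distribution shows that the eigenvalues with $j\ge k$ sum to at least $1/2$. Each of them is at most $b^k\le1/(16M)$.

For $0\le\ell\le M$, let $P$ be the orthogonal projection that removes the top $\ell$ eigenvectors of $\Gamma$. Every remaining eigenvalue is at most $1/(\ell+1)$. Hence
$$\operatorname{tr}P\Gamma\ge\frac7{16},\qquad\|P\Gamma\|_2^2\le\frac1{\ell+1}.\tag{14}$$

Define the compressed block
$$\mathbf C_{w,w'}=e^{\beta\bar t}P\Gamma+P\Delta_{w,w'}P .$$
For each realization of the features, $\mathbf C_{w,w'}=A(w)^*B(w')$ with
$$A(w)=L^{-1/2}\big[\overline{\phi_1(x_{w,u})}\big]_uP,\qquad B(w)=L^{-1/2}\big[\phi_2(x_{w,u})\big]_uP .$$
Let
$$\mathcal M_q(\rho)=\big(M^{q-1}\,\mathbb E\|\mathbf C_{W,W'}\|_q^q\big)^{1/q},$$
where the expectation is over the features and a $\rho$-correlated pair $W,W'$. This is the $L^q$ norm of a uniformly chosen one of the top $M$ singular values of $M\mathbf C_{W,W'}$.

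Apply Lemma D.1 and Theorem 3.5 to each realization, and then use Jensen's inequality. This gives
$$\mathcal M_2(\rho)\ge\mathcal M_1(\rho+1-|\rho|),\qquad\mathcal M_2(-s)\ge\mathcal M_{1-s}(1).\tag{15}$$
Interpolating $L^1$ between $L^{1-s}$ and $L^2$ by Hölder's inequality, we obtain
$$\mathcal M_1(1)\le\mathcal M_2(-s)^{\vartheta}\,\mathcal M_2(1)^{1-\vartheta},\qquad\vartheta=\frac{1-s}{1+s}.\tag{16}$$

### E.2 Proof of Theorem 3.2

Along an admissible sequence $k=o(\beta)$, so $d_2=o(d)$ by (13). Take $\ell=M$.

Unbiasedness gives $\mathbb E\Delta_{w,w'}=0$. The trace norm dominates the modulus of the trace, and $\mathbb E\bar t\ge\rho$. So (14) and Jensen's inequality give
$$\mathcal M_1(\rho)\ge\tfrac7{16}\,\mathbb Ee^{\beta\bar t}\ge\tfrac7{16}\,e^{\beta\rho}.\tag{17}$$

Let $f(t)=\max\{0,\,1-|t|+g(t)\}$. By the hypothesis, (14) and uniform continuity of $f$, every block satisfies
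$$M\,\mathbb E\|\mathbf C_{w,w'}\|_2^2\le\exp\big(2\beta(\bar t+f(\bar t)+o(1))\big).$$
The right side is always $e^{O(\beta)}$. For fixed $\varepsilon>0$, Hoeffding's inequality gives $\Pr[|\bar t-\rho|>\varepsilon]\le e^{-\Omega(\varepsilon^2d)}$. Since $d/\beta\to\infty$, those blocks contribute negligibly. Therefore
$$\mathcal M_2(\rho)\le\exp\big(\beta(\rho+f(\rho)+o(1))\big).\tag{18}$$

(a) The first inequality in (15), together with (17) and (18), gives $f(\rho)\ge1-|\rho|$. For $|\rho|<1$ this says $g(\rho)\ge0$. Continuity covers the endpoints.

(b) By (a), $f(t)=1-|t|+g(t)$. Substituting (17) and (18) into (16) gives
$$1\le\vartheta\big(1-2s+g(-s)\big)+(1-\vartheta)\big(1+g(1)\big).$$
Since $(1-\vartheta)/\vartheta=2s/(1-s)$, this rearranges to $g(-s)+\frac{2s}{1-s}\,g(1)\ge2s$. ∎

### E.3 Proof of Theorem 3.4(b)

If $d_2\ge d$, then (13) gives $7k\ge\beta$, and the claim is trivial. So assume $d_1\ge1$ and $R=\max\{\mathrm{CR},1\}<\infty$.

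Since $2\sinh z\le e^z$, every pair with cosine $t$ satisfies
$$\sqrt{M\cdot\mathrm{MSE}}\le R\min\{e^\beta,\ e^{\beta(1+2t)}\}.\tag{19}$$
Take $\ell=\lfloor M/(16R^2)\rfloor$. By (14), $\sqrt M\,\|P\Gamma\|_2\le4R$.

**Lower bound on $\mathcal M_1(1)$.** Because $\epsilon_M^\star(1)=0$, we have $\operatorname{tr}\Delta_{w,w}=0$ almost surely. Hence
$$\mathbb E\big|\operatorname{tr}P\Delta_{w,w}P\big|=\mathbb E\big|\operatorname{tr}(I-P)\Delta_{w,w}\big|\le\sqrt\ell\;\mathbb E\|\Delta_{w,w}\|_2\le\tfrac14e^\beta .$$
Since $\bar t=1$ when $w=w'$, it follows from (14) that $\mathcal M_1(1)\ge\frac3{16}e^\beta$.

**Upper bounds on $\mathcal M_2$.** Minkowski's inequality, (19) and $|\bar t|\le1$ give, for every block,
$$\big(M\,\mathbb E\|\mathbf C_{w,w'}\|_2^2\big)^{1/2}\le5R\min\{e^\beta,\ e^{\beta(1+2\bar t)}\}.$$
In particular $\mathcal M_2(1)\le5Re^\beta$. For a $(-s)$-correlated pair, Hoeffding's lemma gives
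$$\mathbb Ee^{4\beta\bar t}\le\exp\big(4bd_2-4bsd_1+8b^2d_1\big)\le\exp\big(-4\beta s+8bd_2+8\beta^2/d\big).$$
Therefore
$$\mathcal M_2(-s)\le5Re^\beta\exp\big(-2\beta s+4bd_2+4\beta^2/d\big).$$

**Conclusion.** Substituting these three bounds into (16) yields
$$R\ge\frac3{80}\exp\Big(\vartheta\big(2\beta s-4bd_2-4\beta^2/d\big)\Big).$$
Take $s=\sqrt2-1$. Then $\vartheta=\sqrt2-1$ and $2s\vartheta=\kappa$. Moreover $4\vartheta\le2$, and $4\vartheta bd_2\le7k$ by (13). Hence
$$R\ge\frac1{27}\exp\big(\kappa\beta-7k-2\beta^2/d\big).\qquad∎$$
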